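# Optimality of Gini's test among all symmetric tests based on overlapping spacings of order between $n^{\eta}$ and $n^{2/3-\eta}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test uniformity from the unordered overlapping $m$-spacings of a sample, against Lipschitz alternatives at distance $(nm)^{-1/4}$. For $n^\eta\le m\le n^{2/3-\eta}$, with $\eta>0$ fixed, the likelihood ratio of the unordered spacings is asymptotically a function of Gini's mean squared difference. Hence the Gini (Greenwood) test is asymptotically most powerful among all symmetric tests, whatever their form. The same holds for circular spacings when $m$ and $n$ are coprime. It fails for circular spacings when $m$ divides $n$ and $n^{1/2+\eta}\le m\le n^{2/3-\eta}$: there a randomized symmetric test has twice the efficacy.

## 1. Introduction

Let $X_1,\dots,X_{n-1}$ be independent with density $f$ on $[0,1]$. After a probability integral transform, a simple goodness of fit problem asks for a test of $H_0:f\equiv1$. Write $0=X_{0:n}\le X_{1:n}\le\dots\le X_{n:n}=1$ for the ordered sample with its two endpoints. The overlapping $m$-spacings are
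$$D_i=X_{i+m-1:n}-X_{i-1:n},\qquad i=1,\dots,n-m+1.$$
The *circular* spacings are obtained by putting $X_{n+j:n}=1+X_{j:n}$ and letting $i$ run up to $n$.

A test, possibly randomized, is *symmetric* if it depends on the data only through the multiset $\mathcal M$ of the $D_i$. One example uses Gini's mean squared difference $G_{m,n}$, the average of $(nD_i-nD_j)^2$ over $i<j$. This is a centred form of Greenwood's statistic. We standardize it as
$$T_n=\sqrt{3n/(16m^3)}\,(G_{m,n}-2m),$$
and consider the local alternatives
$$f_n=1+\varepsilon l,\qquad \varepsilon=(nm)^{-1/4},\tag{1}$$
where $l\ne0$ is Lipschitz and $\int_0^1l=0$. Put $J=\int_0^1l^2$ and $\delta=\sqrt3J/2$.

For fixed $m$, Cressie (1979) and Kuo and Rao (1981) showed that Greenwood's statistic is the best statistic of the form $\sum h(nD_i)$. Growing orders were studied by Hall (1986) and Jammalamadaka, Zhou and Tiwari (1989). Mirakhmedov (2025) proved optimality within the same class, under regularity conditions, for $m=o(n)$. For fixed $m$, second order U-statistics bring no gain. This was shown by Tung and Jammalamadaka (2012) for simple spacings and by Singh and Misra (2021) for overlapping spacings.

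These results compare statistics of a prescribed form. For simple spacings, all symmetric tests can be handled together by averaging the likelihood ratio over permutations (Chibisov, 1961; Lockhart, 2016). Lockhart notes that this method breaks down already for overlapping $2$-spacings, because they are not exchangeable. One is left to ask whether some other symmetric function of overlapping spacings can beat Greenwood's statistic.

We answer this question for
$$n^\eta\le m\le n^{2/3-\eta},\qquad\eta>0\text{ fixed},\tag{2}$$
a range that includes the common choice $m\approx\sqrt n$. Under (1) and (2), the log-likelihood ratio of $\mathcal M$ is $\delta T_n-\delta^2/2+o_P(1)$. Thus no symmetric test has larger limiting power than Gini's test. This covers U-statistics of any order, with kernels that may be discontinuous and may depend on $n$.

For circular spacings the answer depends on arithmetic. Optimality holds if $\gcd(m,n)=1$, and fails if $m\mid n$ and $m\ge n^{1/2+\eta}$.

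Section 2 shows that long stretches of the sample can be rearranged with little effect on the law of $\mathcal M$. Section 3 uses this to replace (1), which is not contiguous to $H_0$, by a contiguous alternative. Section 4 identifies the optimal test, and Section 5 treats circular spacings with $m\mid n$.

## 2. Unordered spacings under the null hypothesis

Assume (2) throughout. Put $k=n/m$ and $c=\eta/4$, so that $k/\sqrt m\ge n^{4c}$. Constants $C$ do not depend on $n$, and $I(\cdot\,;\cdot)$ denotes mutual information.

Under $P_0$, let $Z_1,\dots,Z_n$ be independent standard exponential variables. We call $S_i=Z_i+\dots+Z_{i+m-1}$, with indices modulo $n$, a *window*. The null spacings are distributed as $(S_i/\sum Z_j)_i$. The gamma density $\gamma_t$ with integer shape $t$ satisfies $\gamma_t\le t^{-1/2}$, and $\|\gamma_t'\|_2^2\le Ct^{-3/2}$ for $t\ge2$.

A window is *principal* if $i\equiv1\pmod m$ and $i\le n-m+1$. Values will be rounded down to multiples of $\tau=n^{-3}$. The *record* of a family of windows consists of two multisets: the rounded values of its principal members, and those of its other members. Let $\mathcal S$ be the record of all $n$ windows, together with the first $m$ and the last $m$ of the $Z_i$. Lemma 4 will reduce $\mathcal M$ to $\mathcal S$.

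The *bulk* is the interval $m\pm\sqrt{cm\log n}$. We adjust it to be a union of *cells* of a common length $\sigma\asymp n^{-c}$, with endpoints in $\tau\mathbb Z$. Stirling's formula and the exponential maximal inequality give the following for large $n$.

- On the bulk, $\gamma_m\ge2n^{-c}m^{-1/2}$.
- A window misses the bulk with probability at most $n^{-c/3}$.
- Among $O(m)$ consecutive windows, some window misses it with probability $O(n^{-c/40})$.

We shall meet the following situation three times.

**A1.** There are $B\asymp k$ disjoint *blocks*, each of $O(m)$ consecutive $Z_i$. Every block contains the same number of *selected* windows. These are divided into *groups* of $K$ disjoint windows, where $K\ge100/c$ is fixed. Block $b$ carries a variable $\omega_b$, a function of its $Z_i$ and of its own independent randomization. Given $\omega=(\omega_b)$:

- the groups are independent, and the sum of each group is known;
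- $K-1$ values of each group have a joint density bounded by some $\Lambda$ with $E\Lambda\le C$;
- outside an $\omega$-event of probability $n^{-10}$, each value lies in a known interval of length $\log^2n$.

Let $\mathcal T$ list the selected windows that miss the bulk, with their values. Let $\mathcal D^\circ$ be the multiset of rounded values of the remaining selected windows.

**Lemma 1.** *Under A1, $I(\omega,\mathcal T;\mathcal D^\circ)\le Ckn^{-c}$.*

*Proof.* Add an independent uniform variable on $[0,\tau)$ to each member of $\mathcal D^\circ$, and call the result $M$. It suffices to bound $I(\omega,\mathcal T;M)$.

Given $(\omega,\mathcal T)$, the groups are still independent. Group $g$ contributes $K_g$ points to $M$, with a joint density $p_g\le\tau^{-K}$. Call $g$ *regular* if $K_g\ge K/2$ and its intervals have the stated length. This fails with probability $O(n^{-10})$.

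Conditioning on $\mathcal T$ divides $\Lambda$ by the density of the observed outcome. Integrating over outcomes shows that the new bound $\Lambda_g$ satisfies $E[\Lambda_g;\,g\text{ regular}]\le n^{o(1)}$. For regular $g$ we have $p_g\le\Lambda_g/\tau$, and $p_g$ vanishes unless the sum of the points is within $K\tau$ of a known number. Its one-point marginals are at most $\Lambda_gn^{o(1)}$.

Let $N$ be the number of selected windows. Let $\lambda_i$ be the conditional density of the point coming from window $i$, with $\lambda_i=0$ if $i$ is listed in $\mathcal T$. On the bulk, put
$$\lambda=\sum\lambda_i,\qquad\lambda_*=Nn^{-c}m^{-1/2},\qquad\mu=\max(\lambda,\lambda_*).$$
Then $E\lambda\ge2\lambda_*$, $\lambda_*\ge n^{2c}$ and $E\|\lambda_i\|_2^2\le n^{o(1)}$.

*Step 1: the intensity.* Take $i,j$ in different groups and put $t=\min(|i-j|,m)$. By conditional independence, $E\lambda_i(x)\lambda_j(x)$ is an average of the joint density of $(S_i,S_j)$. It is therefore at most $(mt)^{-1/2}$.

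Thus $\lambda(x)$ is a sum of independent nonnegative block contributions whose second moments add up to at most $V_1+V_2(x)$, where
$$V_1=CN\sqrt{N/(Bm)},\qquad\int V_2\le Nn^{o(1)}.$$
Here $V_2$ collects the pairs within a group. The lower tail inequality for nonnegative summands gives
$$P(\lambda(x)<\lambda_*)\le e^{-\lambda_*^2/(2V_1+2V_2(x))}\le e^{-\lambda_*^2/(4V_1)}+4V_2(x)/\lambda_*^2.$$
Since $\lambda_*^2/V_1\ge n^c$, we obtain
$$E\int(\mu-\lambda)\le\sqrt m\,n^{c+o(1)}.\tag{3}$$

Let $\Pi$ be the orthogonal projection onto functions on the bulk that are constant on the rounding intervals and have mean zero on each cell. For $i,j$ as above, let $V$ be the sum of the $Z$'s common to both windows. Expansion in a basis of the range of $\Pi$ gives
$$E\langle\Pi\lambda_i,\Pi\lambda_j\rangle=E\|\Pi\gamma_t(\cdot-V)\|_2^2.$$
This is at most $1$ for $t=1$. For $t\ge2$, Poincaré's inequality bounds it by $C\sigma^2t^{-3/2}$. Hence
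$$E\|\Pi\lambda\|_2^2\le Nn^{o(1)}+C\sigma^2N^2m^{-3/2}.$$

Let $\bar\mu$ be the cellwise average of $\mu$. We have
$$\int\lambda\log(\mu/\bar\mu)\le\|\Pi\mu\|_2^2/\lambda_*+C\log n\int(\mu-\lambda).$$
Since $0\le\mu-\lambda\le\lambda_*$, this and (3) yield
$$E\int\lambda\log(\mu/\bar\mu)\le\sqrt m\,n^{c+o(1)}+Ckn^{-c}.\tag{4}$$

*Step 2: the assignment of points to groups.* We use the random order entropy argument of Radhakrishnan (1997); see also Linial and Luria (2013). Give the groups independent uniform marks in $[0,1]$, and reveal their points in decreasing order of the marks.

At the turn of $g$, give each ordered $K_g$-tuple $x$ of distinct unused points of $M$ the weight $p_g(x)/\prod_a\mu(x_a)$. Let $Y_g$ be the total weight. The conditional entropy of the true tuple is at most its cross entropy with the normalized weights.

The conditional density $F$ of $M$ equals $\prod p_g$, evaluated at the true assignment, divided by the posterior probability of that assignment. Therefore
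$$E\log F(M)\le E\int\lambda\log\mu+\sum_gE\log Y_g.\tag{5}$$

Let $g$ be regular, with mark $u$. Each other group is still unused with probability $u$, independently. Call a coordinate of a tuple *new* if it comes from a group other than $g$ that no earlier coordinate uses. Since $\lambda\le\mu$, tuples with only new coordinates contribute at most $u^{K_g}$ to the conditional mean of $Y_g$.

Now suppose that $j\ge1$ coordinates are not new. Each of them has at most $K^2$ choices and carries a factor at most $1/\lambda_*$. Each new coordinate contributes at most $2u\log^2n$. These tuples therefore contribute at most
$$n^{o(1)}\Lambda_g\,\tau^{-1}u^{K_g}(u\lambda_*)^{-j}.$$
If $j<K_g/2$, some new coordinate is the only one from its group. Integrate it first. The sum constraint confines it to an interval of length $2K\tau$, which cancels $\tau^{-1}$. If $j\ge K_g/2\ge K/4$ and $u\lambda_*\ge n^c$, then $\tau^{-1}(u\lambda_*)^{1-j}\le1$. So, for $u\ge n^c/\lambda_*$,
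$$E[Y_g\mid u,\omega,\mathcal T]\le u^{K_g}\bigl(1+n^{o(1)}\Lambda_g/(u\lambda_*)\bigr).$$

For smaller $u$, and for irregular groups, use $Y_g\le n^C$. Jensen's inequality and $\int_0^1\log u\,du=-1$ give
$$\sum_gE\log Y_g\le-E\int\lambda+\sqrt m\,n^{2c+o(1)}.\tag{6}$$

*Step 3: comparison with a Poisson process.* Obtain $\nu$ from $\bar\mu$ by rounding each cell mass up to an integer. There are $\sqrt m\,n^{c+o(1)}$ cells. So the entropy of $\nu$, and by (3) also $E\int(\nu-\lambda)$, is at most $\sqrt m\,n^{c+o(1)}$.

The information $I(\omega,\mathcal T;M)$ is at most the entropy of $\nu$ plus the mean Kullback–Leibler divergence of $F$ from the Poisson process with intensity $\nu$. That process has density $e^{-\int\nu}\prod_{x\in M}\nu(x)$. By (4)–(6), the total is at most $\sqrt m\,n^{2c+o(1)}+Ckn^{-c}$, which is $O(kn^{-c})$. ∎

We shall often split the selected windows into at most three *colours*. Suppose that each colour satisfies A1 with its own $\omega$, and that this $\omega$ determines both a variable $\Theta$ and the values of the other colours. The chain rule then gives
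$$I(\Theta,\mathcal T;\mathcal D^\circ)\le Ckn^{-c},\tag{7}$$
where $\mathcal T$ covers all colours and $\mathcal D^\circ$ lists their multisets.

The bound (7) tends to infinity. We turn it into a total variation statement by product mixing, in the spirit of Gowers (2008). We need two facts about the irreducible characters $\chi$ of the symmetric group on $B$ points.

- If $\pi$ has at most $B^\alpha$ cycles, with $\alpha<1$ fixed, then $|\chi(\pi)|\le\chi(1)^{\alpha+o(1)}$ uniformly (Larsen and Shalev, 2008).
- For fixed $s>0$, $\sum_{\chi(1)>1}\chi(1)^{-s}\to0$ (Liebeck and Shalev, 2004).

**Lemma 2.** *For each $\theta\in(0,1)$ there is an integer $R$ with the following property. Let $\pi_1,\dots,\pi_R,g_1,\dots,g_R$ be independent permutations of $B$ points. Suppose that the $g_s$ are uniform, and that the $\pi_s$ have densities at most $\exp(B^{1-\theta})$ with respect to the uniform law. Then the conditional law of $g_R\pi_R\cdots g_1\pi_1$, given the $g_s$, is at mean total variation distance $o(1)$ from its average over each parity class.*

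*Proof.* For an irreducible representation $\varrho$ with dimension $d$ and character $\chi$, put
$$a_s=\|E\varrho(\pi_s)\|_{HS}^2/d=E\chi(\pi_s^{-1}\pi_s')/d,$$
where $\pi_s'$ is an independent copy of $\pi_s$. By Schur orthogonality and Parseval's identity, the mean squared $L^2$ distance between the two densities is $\sum_{d>1}d^2\prod_sa_s$. Parseval's identity also gives $\sum d^2a_1\le\exp(B^{1-\theta})$.

A uniform permutation satisfies $E2^{\#\text{cycles}}=B+1$. So $\pi_s^{-1}\pi_s'$ has more than $B^{1-\theta/2}$ cycles with probability at most $\beta=\exp(-B^{1-\theta/2}/2)$. Hence $a_s\le d^{-\theta/5}+\beta$, and the sum is at most
$$2^R\sum_{d>1}d^{2-(R-1)\theta/5}+2^R\beta\exp(B^{1-\theta}).$$
This tends to zero when $R$ is large. ∎

Take $R$ for $\theta=c/100$, and fix $K\ge100/c$. A *separator* is a string of $m-1$ standard exponentials. A *link* is a string of $Km+m-1$ of them, and its first and last $m-1$ entries are its separators. A *buffer* is a chain of $2R$ links in which neighbouring links share a separator.

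Take independent lists $(A_b)$ and $(A_b')$ of $B\asymp k$ independent separators. For a permutation $\pi$, fill in $B$ buffers independently from the null conditional law, with ends $A_b$ and $A'_{\pi(b)}$. Each buffer starts at an index $\equiv1\pmod m$. Let $P_\pi$ be the joint law of $A$, $A'$ and the pooled record of the windows contained in the buffers.

**Lemma 3.** *Uniformly over $\pi,\pi'$ of equal parity, $\|P_\pi-P_{\pi'}\|_{TV}\to0$.*

*Proof.* Take independent lists $w_0=A,w_1,\dots,w_{2R}=A'$ of separators and independent uniform permutations $\pi_1,\dots,\pi_{2R}$. At level $s$, fill in a link from $w_{s-1,b}$ to $w_{s,\pi_s(b)}$ for each $b$. Let $\mathcal D_s$ be the record of that level.

In a link, each residue class of windows modulo $m$ forms a group of $K$ disjoint windows. Colour the window $S_i$ according to whether the residue of $i-1$ is zero, odd, or even and nonzero.

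For one colour, let $\omega$ reveal all partial sums of the link except the $K-1$ inner endpoints in each group of that colour. The hidden partial sums are independent, and each is uniform between its neighbours. These intervals have gamma lengths with shape $2$, so A1 holds. Thus (7) gives
$$I(\pi_s;\mathcal D^\circ\mid w,\mathcal T)\le Ckn^{-c}.$$

Let $\mathcal B$ be the set of links that appear in $\mathcal T$. Given $w$, $\mathcal B$ and the restriction of $\pi_s$ to $\mathcal B$, the list $\mathcal T$ is independent of $\pi_s$. Hence $I(\pi_s;\mathcal T\mid w)\le C(1+E|\mathcal B|)\log n$. Since $E|\mathcal B|\le Ckn^{-c/40}$, we conclude that
$$I(\pi_s;\mathcal D_s\mid w)\le B^{1-2\theta}.$$
By Markov's inequality, the posterior of $\pi_s$ given $(w,\mathcal D_s)$ is at mean distance $o(1)$ from a law with density at most $\exp(B^{1-\theta})$.

Given $w$, the pairs $(\pi_s,\mathcal D_s)$ are independent. Reveal $w$, all the $\mathcal D_s$, and the $\pi_s$ with even $s$. Lemma 2 then applies to the posterior of $\pi_{2R}\cdots\pi_1$.

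Let $\bar P_\pm$ be the averages of $P_\pi$ over the two parity classes. We have shown that the average over $\pi$ of $\|P_\pi-\bar P_{\operatorname{sgn}\pi}\|_{TV}$ tends to zero. Relabelling $A'$ shows that all terms of this average are equal. ∎

## 3. Unordered spacings under a sequence of local alternatives

Under $P_1$, let the $Z_i$ be independent exponentials with rates $1+\varepsilon l(i/n)$.

**Lemma 4.** *(a) Under (1), multiply the simple spacings by one independent gamma variable with shape $n$. The resulting vector has a law within $o(1)$ of $P_1$ in total variation.*

*(b) Let $\mathcal M$ be the multiset of ordinary spacings, or of circular spacings with $\gcd(m,n)=1$. There is a randomization $\mathcal M'$ of $\mathcal S$ whose laws under $P_0$ and $P_1$ are within $o(1)$ of the laws of $\mathcal M$ under $H_0$ and (1), respectively.*

*Proof.* (a) The vector has density $e^{-\sum z_i}\prod_{i<n}f_n(x_i)$, where the $x_i$ are its normalized partial sums. Let $F_n$ be the distribution function of $f_n$, and put $w=1/(f_n\circ F_n^{-1})$. The coordinates of the vector have means $\theta_i=Ew(B_i)$, where $B_i\sim\mathrm{Beta}(i,n-i+1)$.

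Its Kullback–Leibler divergence from independent exponentials with these means is
$$\sum_i\log\theta_i-(n-1)\int\log w=\int\log w+\sum_i\{\log Ew(B_i)-E\log w(B_i)\}.$$
As $\int\log w\le0$, this is at most $C\sum\operatorname{var}w(B_i)\le C\varepsilon^2$. Finally, $\theta_i=(1+\varepsilon l(i/n))^{-1}+O(\varepsilon^2)$. Changing the means accordingly costs $O(n\varepsilon^4)=O(1/m)$ in squared Hellinger distance.

(b) For ordinary spacings, let $V$ consist of $S_1,\dots,S_{n-m+1}$ and, if $m\nmid n$, the sum of the $Z_i$ after the last principal window. Its coordinates are increments of the partial sums along the edges of a forest on $\{0,\dots,n\}$. So a shift of one coordinate by at most $\tau$ is produced by a shift of $Z$ with $\ell^1$ norm $O(n\tau)$.

In the coprime circular case, the same is true of $V=(S_1,\dots,S_n)$. This follows from $Z_{i+m}-Z_i=S_{i+1}-S_i$ and $\sum S_i=m\sum Z_i$.

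Such a shift changes $P_0$ and $P_1$ by $O(n\tau)$. Treating one coordinate at a time, we see that rounding $V$ and adding independent uniform variables on $[0,\tau)$ changes its law by $O(n^2\tau)$.

These operations can be performed on the multisets that $\mathcal S$ supplies. The normalizing total is the sum of the principal windows and the remainder, or $\sum S_i/m$ in the circular case. ∎

Put $\xi_i=Z_i-1$ and $L=2RK+1$. For a kernel $a$ with $a(s+L,t+L)=a(s,t)$, define
$$Q[a]=\frac1{m\sqrt k}\sum_{i,j}a\Bigl(\frac im,\frac jm\Bigr)(\xi_i\xi_j-1_{i=j}),\qquad\|a\|^2=\frac1L\int_0^L\!\!\int_{\mathbb R}a^2\,dt\,ds.$$
Our kernels are bounded and piecewise continuous, and they decay at least geometrically in $|t-s|$. The limiting null variance of $Q[a]$ is at most $2\|a\|^2$, with equality for symmetric $a$.

Let $\Delta(s,t)=(1-|t-s|)^+$. The statistic $G_{m,n}$ is twice the sample variance of the $S_i/\bar Z$. We have $\bar Z=1+O_P(n^{-1/2})$ and $(\bar S-m)^2=O_P(m/k)$. Boundary windows contribute $O_P(m^2)$ to $\sum(S_i-m)^2$. Therefore, under $P_0$,
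$$T_n=\tfrac{\sqrt3}2Q[\Delta]+o_P(1)\xrightarrow{d}N(0,1),\tag{8}$$
by the central limit theorem for $O(k)$ finitely dependent summands. The same expansion holds for $T_n$ computed from $\mathcal M'$.

Starting at index $m+1$, cut the sequence into $U\asymp k$ *units* of length $Lm$, leaving between $m$ and $(L+1)m$ variables at the end. Let $\zeta_u$ be $m^{-1/2}$ times the sum of the $\xi_i$ in unit $u$. Enlarge $P_0$ by independent fair bits $\iota_u\in\{0,1\}$, and put
$$H=\frac J{\sqrt k}\sum_u\Bigl\{\iota_u(\zeta_u^2-L)+4\sum_{v>u}\iota_u\iota_{u+1}\cdots\iota_v\,\zeta_u\zeta_v\Bigr\}.$$

**Lemma 5.** *There is a law $P_2$ under which the law of $\mathcal S$ is within $o(1)$ of its law under $P_1$, and for which, under $P_0$,*
$$\log\frac{dP_2}{dP_0}=H-\tfrac12\operatorname{var}H+o_P(1).$$
*Moreover, $H$ is asymptotically normal and $dP_2/dP_0$ is uniformly integrable.*

*Proof.* At a total variation cost of $o(1)$, give unit $u$ the constant rate $1+\varepsilon l(u/U)$, and give the leftover variables rate $1$. The likelihood ratio of a unit with rate $1+\varepsilon l(t)$ satisfies
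$$\rho_t=1-k^{-1/4}l(t)\zeta+\tfrac12k^{-1/2}l(t)^2(\zeta^2-L)+O(k^{-3/4})$$
in every $L^p$. Replace it by $1$ on $\{|\zeta|>\log n\}$ and renormalize. The change is smaller than any power of $1/n$, and now $\rho_t=1+o(1)$ uniformly.

We split this law as in Nummelin (1978). A unit with $\iota_u=0$ receives the null law, and a unit with $\iota_u=1$ receives the density $2\rho_{u/U}-1$. This leaves the law of $Z$ unchanged.

The null units separate the others into *runs*, some of them empty. Define $P_2$ by drawing one independent uniform $t\in[0,1]$ for each run, and using $2\rho_t-1$ throughout that run.

Condition on the bits and on the $t$'s. With probability tending to one there are $B\asymp k$ null units. Each is a buffer followed by one extra variable. Remove the interiors of the buffers, and keep their end separators attached to the remaining pieces. Then $\mathcal S$ is determined by these pieces and the pooled record of the buffers.

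Reordering the $B-1$ inner pieces changes only the pairing of the end separators. If the first and last pieces are regarded as one, every such pairing is a $B$-cycle, so all pairings have the same parity. By Lemma 3 we may sort the inner runs by their $t$'s, at a cost $o(1)$ in the law of $\mathcal S$.

The lengths of the inner runs are exchangeable, so sorting preserves the law of the bits. After sorting, both the relative position of the $j$th run and its value of $t$ equal $j/B+O_P(k^{-1/2})$, uniformly in $j$. Since
$$\|\rho_t-\rho_{t'}\|_2\le Ck^{-1/4}|t-t'|+n^{-10},$$
the conditional squared Hellinger distance from the split law is $O_P(k^{-1/2})$. This bound includes the two outer runs, and it proves the first assertion.

Given the bits, $dP_2/dP_0$ is a product of independent factors $\int_0^1\prod(2\rho_t-1)\,dt$, one for each run. With probability tending to one, all runs have length $j\le\log^2n$. As $\int l=0$, the factor of such a run is
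$$1+Jk^{-1/2}\Bigl\{\sum_u(\zeta_u^2-L)+4\sum_{u<v}\zeta_u\zeta_v\Bigr\}$$
plus a centred remainder with $L^4$ norm $O(j^3k^{-3/4})$.

Taking logarithms, and applying the law of large numbers and Lyapunov's theorem, gives the expansion and the normal limit. The limiting likelihood ratio has mean one, which gives uniform integrability. ∎

## 4. Asymptotically locally most powerful test

We now show that the part of $H$ orthogonal to $T_n$ is asymptotically independent of $\mathcal S$. Expectations are under $P_0$.

Consider a sum $\Upsilon$ such as $H$ or $Q[a]$. For an interval $I\subset[0,1]$, let $\Upsilon_I$ retain the terms whose variables all have indices in $nI$. Let $\mathcal F_I$ be generated by $\mathcal S$ and all variables outside $nI$. Call $\Upsilon$ *invisible* if
$$E\bigl|E[\Upsilon_I\mid\mathcal F_I]\bigr|\to0\qquad\text{for every }I.$$
This property is preserved by linear combinations, and by approximations whose errors have arbitrarily small limiting variance on every $I$.

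For a function $t$ of $O(m)$ consecutive variables, let $\Sigma[t]$ be $k^{-1/2}$ times the centred sum of its translates by multiples of $Lm$. It splits into boundedly many sums over disjoint blocks. A bounded number of translates near the ends may be discarded.

**Lemma 6.** *Take $B\asymp k$ independent, identically distributed blocks with selected windows and variables $\omega_b,W_b,A_b,f_b$. Let $\mathcal D$ be the record of the selected windows. Suppose that:*

1. *$W_b$ and $A_b$ are functions of $\omega_b$;*
2. *given $\omega_b$, the joint law of $f_b$ and the block's selected windows depends only on $W_b$, and $f_b$ has mean zero;*
3. *$A_b$ and $f_b$ have bounded moments of every order, and $E|E[A_b\mid W_b]|\to0$;*
4. *for each fixed finite-valued function $q$, (7) holds with $\Theta=(W_b,q(f_b))_b$, for a colouring that separates the principal windows.*

*Then $E\bigl(E[\sum_bA_bf_b\mid\omega,\mathcal D]\bigr)^2=o(k)$.*

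*Proof.* The conditional expectation equals $\sum A_bu_b$, where $u_b=E[f_b\mid W,\mathcal D]$.

Given $(W,\mathcal T)$, the $q(f_b)$ are independent. By (7) and symmetry,
$$I(q(f_b);\mathcal D^\circ\mid W,\mathcal T)\to0.$$
Also, block $b$ appears in $\mathcal T$ with probability $o(1)$. Pinsker's inequality gives $E[q(f_b)\mid W,\mathcal D]-E[q(f_b)\mid W_b]\to0$ in $L^1$. Letting $q$ approximate the identity, we get $u_b\to0$ in $L^1$, and hence in $L^4$.

Put $\bar A_b=E[A_b\mid W_b]$. Given $(W,\mathcal D)$, the $A_b-\bar A_b$ are independent and centred. So
$$E\Bigl(\sum(A_b-\bar A_b)u_b\Bigr)^2=\sum E(A_b-\bar A_b)^2u_b^2=o(k).$$
By Jensen's inequality, $E(\sum\bar A_bu_b)^2\le E(\sum\bar A_bf_b)^2=\sum E\bar A_b^2f_b^2=o(k)$. ∎

Condition 4 is easy to check in our applications. Given the $\omega$ of a colour, $f_b$ will depend on at most one group. Revealing $q(f_b)$ then preserves A1, because it multiplies $E\Lambda$ by at most the number of values of $q$.

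For an origin $i_0$, write $Z_{r,j}=Z_{i_0+r+jm}$, with *row* $r\in\{1,\dots,m\}$ and *column* $j$. A *row sum* is a finite linear combination of variables
$$m^{-1/2}\sum_r\alpha(r/m)\,\psi(\text{row }r).$$
Here $\alpha$ is bounded and piecewise continuous, and $\psi$ is a centred function of finitely many entries with all moments finite. A row sum is a *residual* if each of its $\psi$ is uncorrelated with every entry of the row.

The next lemma removes residuals. Its first part follows the proof of the Boltzmann–Gibbs principle (Brox and Rost, 1984).

**Lemma 7.** *If $A$ is a row sum and $A'$ is a residual, then $\Sigma[AA']$ is invisible.*

*Proof.* We may assume that $A'$ has one term $(\alpha,\psi)$. Divide the rows into $p$ nearly equal intervals. The part of $AA'$ with both rows in the same interval has limiting variance $O(1/p)$. So we may also assume that $A'$ uses an interval of $\asymp m$ rows that $A$ does not use.

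Cut that interval into *bands* of $p$ rows. At negligible cost, make $\alpha$ constant on each band. Enlarging $K$ for this proof if necessary, regard $\psi$ as a function of $K-1$ consecutive columns. Let $\Psi$ be its sum over a band, and let $\mathcal C$ be the column totals of that band.

Conditioning on a column total maps the normalized Laguerre polynomial of degree $d$ in one entry to $\binom{p+d-1}{d}^{-1/2}$ times the normalized Laguerre polynomial of the total. Since $\psi$ has no component of total degree $0$ or $1$,
$$\|E[\Psi\mid\mathcal C]\|_2^2\le2\|\psi\|_2^2.$$
Replacing $\Psi$ by $\Psi-E[\Psi\mid\mathcal C]$ thus changes $A'$ by $O(p^{-1/2})$ in $L^2$.

On the band, put $\partial_{r,j}=\partial/\partial Z_{r,j}-\partial/\partial Z_{r+1,j}$ for $r<p$. Consider the functions $\partial_{r,j}v$, where $v$ is smooth, compactly supported in the open orthant, and centred.

The operators $\partial_{r,j}$ annihilate the null density. So if $F$ is orthogonal to all these functions, each $\partial_{r,j}F$ is constant. Then $F$ is a linear function plus a function of $\mathcal C$. The variable $\Psi-E[\Psi\mid\mathcal C]$ is orthogonal to every such $F$, so it lies in the closed span of the $\partial_{r,j}v$. It remains to treat
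$$A'=m^{-1/2}\sum_{\text{bands}}\alpha\,\partial_{r,j}v.$$

In each band, let $x\in\mathbb R^{K-1}$ be the partial sums of the $Z_i$, from the start of the block, that end in row $r$ of the band. Changing $x$ alters only $K$ disjoint windows, and it keeps their sum fixed. These windows form a group.

Put $y=x+s\vartheta$, where $s>0$ is small and $\vartheta$ is independent and uniform on $[-1,1]^{K-1}$. Let $Z^y$ be the band with $x$ replaced by $y$. Let $\omega_b$ reveal the $y$'s of all bands, and all partial sums other than the $x$'s.

For one band, let $W_b$ consist of the $K$ window values computed from $y$, together with the entries in rows $r$ and $r+1$ of $Z^y$, truncated above at $s$. Given $\omega_b$, the vector $\vartheta$ is uniform on a box determined by $W_b$. The side lengths are independent, and each is below $t$ with probability $O(t^2)$. So A1 holds.

Call the band *good* if all these entries exceed $s$. The box is then the full cube. For small $s$, the band is good whenever $v(Z^y)\ne0$. Set
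$$A_b=A\,v(Z^y),\qquad f_b=(3\vartheta_j/s)\,1_{\text{good}}.$$

On the good set, $Z^y$ has the null density, so $Ev(Z^y)=0$. The $K$ windows contain independent gamma summands, with shape $\asymp m$, from rows used neither by $A$ nor by this band. Hence $A$ and the window values in $W_b$ are jointly asymptotically independent of $Z^y$, in total variation. This gives $E|E[A_b\mid W_b]|\to0$, so Lemma 6 applies uniformly over the bands.

Reveal a separate record for each band position. Together with $\omega$ and the variables outside the blocks, these records determine $\mathcal S$. Given $\omega$, the conditional expectations from Lemma 6 for different band positions are independent and centred. Their sum, with weights $\alpha m^{-1/2}$, therefore has second moment $o(k)$.

Finally, $E[v(Z^y)f_b\mid Z]$ is centred and tends uniformly to $\partial_{r,j}v$ as $s\to0$. This proves the lemma. ∎

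**Lemma 8.** *Let $a$ be a continuous kernel supported in a strip $|t-s|\le C$. Suppose that*
$$c_a(s,t):=\int_{s-1}^s\int_{t-1}^ta=0\qquad\text{whenever }|t-s|\le\beta_0,$$
*for some $\beta_0\in(0,1)$. Then $Q[a]$ is invisible.*

*Proof.* Choose an integer $g\ge4$ that exceeds the width of the strip by at least $4$. Then
$$c_a(s,t)=0\quad\text{whenever }t-s\text{ is within }\beta_0\text{ of }g\mathbb Z.\tag{9}$$
The kernels $a_j(s,t)=a(s-jg,t)$ also satisfy (9), and their supports are disjoint. The average of $p$ of them has norm $\|a\|/\sqrt p$. So it suffices to deduce from (9) that $Q[a-a_1]$ is invisible.

Put $\lambda(s,t)=\int_{s-1}^sa(s',t)\,ds'$. Then
$$(a-a_1)(s,t)=\sum_{j=0}^{g-1}\partial_s\lambda(s-j,t).$$
Interpolate $\lambda$ linearly in $s$, with mesh $\beta<\beta_0/4$ and $1/\beta$ an integer. The resulting error in the kernel tends to zero in norm as $\beta\to0$.

Expand the interpolant in hat functions, and place the origin at the left end of a hat. Up to a constant factor and negligible rounding, it remains to treat $\Sigma[Vf_0]$, where
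$$V=m^{-1/2}\sum_{r,j}\ell(j+r/m)\,\xi_{r,j},\qquad f_0=m^{-1/2}\sum_{r\le2r_1}\pm\sum_{j=0}^{g-1}\xi_{r,j}.$$
Here $r_1=\lfloor\beta m\rfloor$, and the sign is $+$ exactly when $r\le r_1$. The function $\ell$ is continuous and compactly supported. By (9),
$$\int_{t-1}^t\ell=0,\quad\text{and hence}\quad\ell(t)=\ell(t-1),\qquad t\in[0,2\beta]+g\mathbb Z.\tag{10}$$

*The hidden variables.* For $r\le2r_1$ and $0\le p\le K-2$, let $M_{r,p}$ be the minimum of row $r$ over columns $pg,\dots,pg+g-1$. In those columns put $e_{r,j}=Z_{r,j}-M_{r,p}$, and elsewhere put $e_{r,j}=Z_{r,j}$. The minima are independent exponentials with mean $1/g$, and they are independent of the $e_{r,j}$.

Let $\omega_b$ reveal all $e_{r,j}$ and the totals $\sum_rM_{r,p}$. For $r<2r_1$, the only unknown windows ending in row $r$ are the $K$ windows that end in columns $0,g,\dots,(K-1)g$. They form a group, and their sum is known. All other windows are known.

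Let $W_b$ consist of:

- the totals of the minima;
- the differences $d_{r,p}=e_{r,pg}-e_{r,pg-1}$, for $r\le2r_1$ and $0\le p<K$;
- the full sums $P_p$ of the columns $pg-1$, for $0\le p<K$.

The selected window ending at $(r,pg)$ equals
$$P_p+\sum_{r'\le r}(d_{r',p}+M_{r',p}-M_{r',p-1}),$$
where $M_{r,-1}=M_{r,K-1}=0$.

Put $f=g^2m^{-1/2}\sum_{r\le2r_1}\pm M_{r,0}$. Then $f-f_0$ is a residual, up to negligible rounding. The minima are exchangeable given their totals, so condition 2 of Lemma 6 holds.

For condition 4, give the principal row, if there is one, its own colour, and colour the other rows by parity. Reveal the partial sums of the minima in the rows of the other colours. The remaining partial sums are independent and uniform, on intervals with lengths $M_{r,p}+M_{r+1,p}$. So A1 holds, and $f$ depends only on the group in row $r_1$.

*The coefficient.* Let $e$ be the vector of a row $r\le2r_1$ over columns $-1,\dots,(K-1)g$, and let $d$ be its vector of differences. Put $\tilde e=e-E[e\mid d]$ and $\Gamma=\operatorname{cov}\tilde e$. The covariance of $\tilde e$ with the row of $Z$'s is also $\Gamma$.

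We claim that the null space of $\Gamma$ is spanned by the coefficient vectors of the $d_p$. Suppose that $\alpha\cdot e$ is a function of $d$. Prescribe an interior position for the minimum in each set of $g$ columns. The other coordinates of $e$ then have a positive joint density. This forces $\alpha_{pg}=-\alpha_{pg-1}$, and it forces $\alpha_j=0$ at the other interior positions. Since $g\ge4$, a second choice of positions proves the claim.

By (10), we can therefore write $(\ell(j+s))_j=\Gamma\alpha(s)$ for $0\le s\le2\beta$, with $\alpha$ continuous. Obtain $A$ from $V$ by replacing its part in these rows and columns by
$$m^{-1/2}\sum_{r\le2r_1}\alpha(r/m)\cdot\tilde e_r.$$
Then $A$ is a function of $\omega_b$, and $A-V$ is a residual.

It remains to check that $E|E[A\mid W_b]|\to0$. Let $\mathcal C$ comprise the differences and the totals of the minima, and put $\tilde P=m^{-1/2}(P-E[P\mid\mathcal C])$.

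Given $\mathcal C$, the vector $(A,\tilde P)$ is a normalized sum of independent centred row contributions. Its conditional law converges in probability to a fixed normal law. In this limit $\tilde P$ is nondegenerate. It is also independent of $A$, because (10) gives
$$m^{-1/2}\operatorname{cov}(A,P_p)=m^{-1/2}\operatorname{cov}(V,P_p)\to0.$$

Delete from $A$ a set of $\lfloor\beta'm\rfloor$ rows beyond $2r_1$. This costs $O(\sqrt{\beta'})$ in $L^2$. The contribution of those rows to $\tilde P$ is independent of all that remains, and it converges in total variation to a nondegenerate normal vector. Averaging over it turns the functions $\varphi(\mathcal C,\tilde P)$ with $|\varphi|\le1$ into a uniformly Lipschitz family, up to $o(1)$. The normal limit now gives
$$\limsup_n\sup_{|\varphi|\le1}|E[A\varphi(W_b)]|\le C\sqrt{\beta'}.$$
Letting $\beta'\to0$ proves condition 3.

By Lemma 6, $\Sigma[Af]$ is invisible. Since $Af-Vf_0=(A-V)f+V(f-f_0)$, Lemma 7 shows that $\Sigma[Vf_0]$ is invisible too. ∎

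We can now find the likelihood ratio of the unordered spacings.

**Theorem 1.** *Assume (2). Let $\mathcal M$ be the multiset of overlapping $m$-spacings, or of circular $m$-spacings with $\gcd(m,n)=1$. Let $\mathcal L_n$ be its likelihood ratio for (1) against $H_0$. Then, under $H_0$,*
$$\log\mathcal L_n=\delta T_n-\tfrac12\delta^2+o_P(1),\qquad T_n\xrightarrow{d}N(0,1).$$

*Proof.* Put $\Upsilon=H-\frac34JQ[\Delta]$. By (8), $H=\delta T_n+\Upsilon+o_P(1)$.

Averaging $H$ over the bits gives $\frac J2Q[h]$, apart from end terms. Here $h=1$ within a unit, and $h=2^{1-|u-v|}$ between distinct units $u$ and $v$. In particular, $h=1$ when $|t-s|\le2$. Thus
$$h-\tfrac32\Delta=\kappa(t-s)+h\,1_{|t-s|>2},\qquad\kappa(x)=1_{|x|\le2}-\tfrac32(1-|x|)^+,$$
and $\int\kappa(x)(1-|x|)^+dx=0$.

Approximate $\kappa$ in $L^2$ by even, continuous, compactly supported functions that satisfy the same identity and vanish near $0$ and $\pm1$. For such a function, $c_\kappa$ depends on $x=t-s$ only, is even, and vanishes at $0$. Its second derivative $\kappa(x+1)-2\kappa(x)+\kappa(x-1)$ vanishes near $0$. So Lemma 8 applies to it.

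Lemma 8 also applies to continuous approximations of $h\,1_{|t-s|>2}$ that are supported in $2\le|t-s|\le C$. Hence $\Upsilon$ is invisible. The identity for $\kappa$ also gives $\operatorname{var}H\to\delta^2+v$, where $v=\lim\operatorname{var}\Upsilon$.

Divide $[0,1]$ into $p$ equal intervals. Then $\Upsilon=\sum_{j\le p}\Upsilon_j+o_P(1)$, where the $\Upsilon_j$ are independent, $E\Upsilon_j^2\to v/p$ and $\limsup E\Upsilon_j^4\le C/p^2$.

Let $\varphi$ be a function of $\mathcal S$ with values in $[0,1]$, and put $\chi_j=E[\varphi e^{iu\Upsilon_{\le j}}]$. In the Taylor expansion in $\Upsilon_j$, invisibility removes the linear term. So
$$\chi_j=\Bigl(1-\frac{u^2v}{2p}\Bigr)\chi_{j-1}-\frac{u^2}2E\bigl[\varphi e^{iu\Upsilon_{<j}}(\Upsilon_j^2-E\Upsilon_j^2)\bigr]+O(p^{-3/2})+o(1).$$
On iteration, the middle terms add up to the expectation of $\varphi$ times a martingale with variance $O(1/p)$. Letting $p\to\infty$ after $n\to\infty$, we get, uniformly in $\varphi$,
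$$E[\varphi e^{iu\Upsilon}]-e^{-u^2v/2}E\varphi\to0.\tag{11}$$

Now let $\varphi$ be a function of $\mathcal M$, with values in $[0,1]$, that vanishes when $|T_n|>x$. By Lemmas 4 and 5,
$$E_{f_n}\varphi=E_0\bigl[\varphi(\mathcal M')\,dP_2/dP_0\bigr]+o(1).$$
This likelihood ratio is uniformly integrable, and it equals $e^{\delta T_n-\delta^2/2}e^{\Upsilon-v/2+o_P(1)}$. By (11), Lévy's continuity theorem and truncation,
$$E_{f_n}\varphi=E_0[\varphi\,e^{\delta T_n-\delta^2/2}]+o(1),$$
uniformly in $\varphi$. Thus $E_0[\,|\mathcal L_n-e^{\delta T_n-\delta^2/2}|;\,|T_n|\le x]\to0$ for every $x$. Together with (8), this proves the theorem. ∎

Let $\Phi$ be the standard normal distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2.** *Under the assumptions of Theorem 1, let $\varphi_n$ be any symmetric tests with $\limsup E_0\varphi_n\le\alpha$, where $0<\alpha<1$. Then, against (1),*
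$$\limsup E_{f_n}\varphi_n\le\Phi\Bigl(\frac{\sqrt3}2\int_0^1l^2-z_\alpha\Bigr).$$
*Gini's test, which rejects when $T_n>z_\alpha$, attains this bound for every $l$.*

*Proof.* By Theorem 1, the laws of $\mathcal M$ under the two hypotheses are mutually contiguous. Le Cam's third lemma gives $T_n\xrightarrow{d}N(\delta,1)$ under (1). The Neyman–Pearson test based on $\mathcal M$ rejects for large $\mathcal L_n$, so it is asymptotically equivalent to Gini's test. ∎

## 5. Circular spacings whose order divides $n$

When $m\mid n$, the circular spacings satisfy exact linear relations that identify their residue classes. Integer relations were used in a similar way by Connelly, Gortler and Theran (2020) to recover a graph from unlabelled lengths. Here they let a symmetric test imitate Greenwood's statistic of order $2m$.

**Theorem 3.** *Let $m\mid n$ and $n^{1/2+\eta}\le m\le n^{2/3-\eta}$. There is a randomized symmetric test based on the circular $m$-spacings, not depending on $l$, with limiting level $\alpha$ and limiting power $\Phi(\sqrt2\,\delta-z_\alpha)$ against (1).*

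*Proof.* Multiply the spacings by an independent gamma variable with shape $n$. By Lemma 4(a), we may work with the multiset of the $S_i$ under $P_0$ or $P_1$. In both cases $\theta_i=EZ_i=1+O(\varepsilon)$. Note that $k/m\le n^{-2\eta}$.

*The classes.* Almost surely, a family of windows has sum $\sum Z_i$ only if it covers each $Z_i$ exactly once. Such families are exactly the $m$ residue classes. So the classes are observable.

*Their order.* Let $\psi(x)=(1-x^2)e^{-x^2/2}=E[N^2e^{iNx}]$, with $N$ standard normal. For $1\le t\le m/2$, put
$$C(r,t)=\sum_{i\equiv r}\ \sum_{j\equiv r+t}\psi(S_j-S_i).$$
The $k$ terms with $j=i+t$ each have mean $E[N^2/(1+N^2)]+o(1)$ if $t=1$. If $t\ge2$, each has mean at most $E[N^2/(1+N^2)^2]+o(1)$. By the bounded differences inequality, their sum is within $o(k)$ of its mean, simultaneously for all $r,t$, with probability tending to one.

With probability tending to one, every unit interval also contains at most $b=Ck/\sqrt m$ members of each class. Each class has at most one wrapping window, so terms involving these windows contribute $O(b)$.

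Group the remaining terms by their later index $i$, obtaining summands $g_i(S_i)$. The earlier windows that define $g_i$ do not involve the last $\lfloor m/2\rfloor$ variables of $S_i$. Set $g_i=0$ if those windows violate the bound $b$. Then $g_i$ and its primitive are bounded by $Cb$.

Given the variables that precede these last $\lfloor m/2\rfloor$, the window $S_i$ has a unimodal density bounded by $C/\sqrt m$. Integration by parts bounds the conditional mean of $g_i(S_i)$ by $Cb/\sqrt m$. By Azuma's inequality, applied to each of the two classes, these terms total
$$O(kb/\sqrt m+b\sqrt k\log n)=o(k),$$
simultaneously for all $r,t$.

So the two neighbours of each class are the two classes with the largest scores $C$. This determines the cyclic order of the classes up to reversal.

*The statistic.* Put $q_r=\sum_{i\equiv r}S_i^2$ and $V_r=(q_{r+1}-q_r)/2$. Then $\sum_rV_r^2$ is observable with probability tending to one.

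Put $A_i=(S_{i-m}-Z_{i-m})-(S_i-Z_i)$. For $i\equiv r$, this variable does not involve the row $(Z_j)_{j\equiv r}$. Telescoping gives
$$V_r=\sum_{i\equiv r}Z_iA_i,\qquad\sum_{i\equiv r}A_i=0.$$
Let $V_r^\circ=\sum_{i\equiv r}(Z_i-\theta_i)A_i$. Moment bounds for independent sums give $\|V_r^\circ\|_4\le C\sqrt{km}$ and $\|V_r-V_r^\circ\|_2\le C\sqrt k$.

The variable $Y_r=(V_r^\circ)^2-\sum_{i\equiv r}\theta_i^2A_i^2$ has mean zero given the other rows, and $\|Y_r\|_2\le Ckm$. For $s\ne r$, let $Y_r^{(s)}$ be its value when row $s$ is replaced by ones. Then $\|Y_r-Y_r^{(s)}\|_2\le Ck\sqrt m$, and
$$EY_rY_s=E(Y_r-Y_r^{(s)})(Y_s-Y_s^{(r)})=O(k^2m).$$
Thus $\|\sum Y_r\|_2\le Ckm^{3/2}$, and consequently
$$\sum_rV_r^2=\sum_i(S_{i+m}-S_i)^2+O_P(km^{3/2}).$$
The error is $o_P(m^2\sqrt k)$, because $k=o(m)$. Therefore
$$4\sum_i(S_i-m)^2-\sum_rV_r^2=\sum_i(S_i+S_{i+m}-2m)^2+o_P(m^2\sqrt k).$$

The sum on the right is Greenwood's statistic of order $2m$. Under both laws it is a sum of $O(k)$ finitely dependent terms, and it is asymptotically normal with variance $\sim32km^4/3$. Its mean is $2mn$ under $P_0$, and $2mn+(4J+o(1))m^2\sqrt k$ under $P_1$. The standardized shift is $\sqrt{3/2}\,J=\sqrt2\,\delta$. ∎

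**Remark.** The test in Theorem 3 needs exact values of the spacings. The argument of Section 4 applies to $\mathcal S$ for every value of $\gcd(m,n)$. So the gain disappears once the windows are rounded to multiples of $n^{-3}$.

## 6. Conclusion

For $n^\eta\le m\le n^{2/3-\eta}$ and Lipschitz alternatives at distance $(nm)^{-1/4}$, Gini's mean squared difference is asymptotically sufficient for the unordered overlapping spacings. No choice of kernel, order of U-statistic or other symmetric function improves its limiting power. On the circle, for orders in this range above $n^{1/2+\eta}$, the same statement is true when $m$ and $n$ are coprime and false when $m$ divides $n$.

The exponent $2/3$ enters through Lemma 1, which needs the spread $\sqrt m$ of a window to be small compared with $n/m$. We have not treated orders outside (2), and we have not shown that either of the exponents $2/3$ and $1/2$ is sharp.
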